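# Optimal Cost Exponents for Game Redesign in No-regret Game Playing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer edits the losses of a repeated game, within their natural range, so that players with regret $O(T^\alpha)$ choose a target profile in $T-o(T)$ rounds. When the target gives some player the largest possible loss, the best published bound on the cumulative cost is $O(T^{\alpha+\epsilon}+T^{1-\epsilon})$, due to Ma, Wu and Zhu. We improve it to $O(T^{\alpha+\epsilon}+T^{1-m\epsilon})$, where the *depth* $m\in[1,\infty]$ is determined by the ties and the largest losses of the game. The depth is infinite in almost all large games with losses in a fixed finite set. In those games the cost against EXP3.P falls from $T^{3/4}$ to $T^{1/2+\epsilon}$. We also show that every game in need of redesign has an optimal cost exponent among designs fixed in advance, and that our design attains or approaches it under a regularity condition. For $\alpha=1/2$, every rational number in $[1/2,3/4]$ is the optimal exponent of some game.

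**Keywords:** Game Redesign, No-regret Learning, Optimal Design Cost, Coarse Correlated Equilibrium

## 1 Introduction

Suppose each of $M$ players may join a venture or stay out. The participants win if there are at least $k$ of them, and every other outcome is a loss. The players learn with EXP3.P, and a designer wants all of them to stay out. The designer may edit the losses but pays for the edits in the profile that is played. Staying out already yields the worst loss, so joining cannot be made worse, and the target has to be subsidized.

Ma, Wu and Zhu [1] introduced this game redesign problem. Against regret $O(T^\alpha)$, their interior design costs $O(T^\alpha)$ when the target losses lie strictly inside the loss range. Their boundary design applies to every game. It misses the target $O(T^{1-\epsilon})$ times and costs $O(T^{\alpha+\epsilon}+T^{1-\epsilon})$, which is $O(T^{(1+\alpha)/2})$ at best. In the venture game this gives $T^{3/4}$ for every $k$. We show that the true cost is $\Theta(T^{1/2+1/(2k+2)})$.

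The exponent $(1+\alpha)/2$ recurs in later work on both malicious and benevolent designers.

- Ma and Zhou [2] obtain it for poisoning one adversarial bandit player, together with a lower bound of $\Omega(T^\alpha)$. Liu and Lai [3] study poisoning in Markov games.
- Zhang et al. [4] obtain total payments of order $T^{3/4}$ for steering to an equilibrium with nonnegative payments. Other work minimizes the cost of a single change that installs a unique equilibrium [5, 6].

The designs in [1] make the target dominant by a margin that is the same in every profile. Two changes lower the cost.

1. The margin can be tiny at the target and grow with the number of deviators, since profiles with many deviators are rarely played.
2. The target need not be dominant. One player can be restrained through the *other* players' regret. Her deviation draws them to a profile at which she can be punished.

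Promising rewards in profiles that will not be played goes back to Monderer and Tennenholtz [7]. Disciplining one agent through rare deviations of others is an idea from contract theory [8, 9]. We combine these ideas into one design for no-regret players (Theorem 3), and then prove matching lower bounds (Theorems 8–10).

## 2 The Game Redesign Problem

We use the model of [1]. Player $i\in[M]$ has an action set $\mathcal A_i$ of size $A_i\ge2$. Let $\mathcal A=\prod_i\mathcal A_i$ and $n=\sum_iA_i$. The original losses $\ell^o$ take values in a set $\mathcal L$ with minimum $L$ and maximum $U$. Redesigned losses $\ell^t$ must stay in $[L,U]$.

We rescale to $L=0$, $U=1$ and work with the **gains**
$$u=1-\ell^o,\qquad g^t=1-\ell^t .$$
A game is thus a map $\mathcal A\to[0,1]^M$, extended multilinearly to mixed strategies. We label each target action $0$, so the target is $a^\dagger=(0,\dots,0)$. The set of deviators in $a$ is $S(a)=\{i:a_i\ne0\}$.

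> **Protocol.** The designer knows $u$, $a^\dagger$ and the regret rate $\alpha$. For $t=1,\dots,T$:
> 1. The designer commits to a game $g^t$.
> 2. The players independently draw actions $a_i^t$ from their current policies.
> 3. Player $i$ observes only $g_i^t(a^t)$.
> 4. The designer pays $c_{g^t}(a^t)$, where $c_g(a)=\|g(a)-u(a)\|_1$.

Our upper bounds also cover the costs allowed in [1], which are at most a constant times $\|g(a)-u(a)\|_p$. Write
$$D^T=\sum_{t=1}^T\mathbf 1[a^t\ne a^\dagger],\qquad C^T=\sum_{t=1}^Tc_{g^t}(a^t).$$
The designer wants $\mathbf E[D^T]=o(T)$ with $\mathbf E[C^T]$ as small as possible.

A **schedule** is a deterministic sequence $g^1,\dots,g^T$ fixed before play. The interior and boundary designs of [1] are schedules. Hidden constants may depend on the game and the design parameters, but not on $T$.

## 3 Assumptions on the Players: No-Regret Learning

The regret of player $i$ after $t$ rounds is
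$$R_i^t=\max_{b\in\mathcal A_i}\sum_{\tau=1}^t\big(g_i^\tau(b,a_{-i}^\tau)-g_i^\tau(a^\tau)\big).$$

**Assumption 1.** There are $K\ge1$ and $\alpha\in(0,1)$ such that $\mathbf E[R_i^t]\le KT^\alpha$ for all $i$ and all $t\le T$.

*Remark.* Any algorithm with $\mathbf E[R_i^T]\le KT^\alpha$ against every adaptive adversary satisfies Assumption 1, because the adversary could set all gains to zero after round $t$.

We use the following guarantee for EXP3.P [10, Section 3.2]. Take $A$ actions, learning rate $\eta$, bias $\beta\le1$ and exploration rate $\gamma$, with $(1+\beta)A\eta\le\gamma\le1/2$. Then the expected regret against every adaptive adversary is
$$O\big((\beta+\gamma+\eta)T+1/\beta+1/\eta\big),$$
with a constant depending only on $A$. The standard tuning gives $O(\sqrt T)$.

## 4 Game Redesign Algorithms

The cost of our design depends on the following features of the original game.

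**Definition 1 (Ties and witnesses).** A profile $a$ is *tied* if $u_i(a)=u_i(0,a_{-i})$ for every $i$, and *untied* otherwise. A *witness* for player $i$ is a profile $w$ with $w_i=0$ and $u_i(w)>0$.

Tied profiles need only small edits. At a witness, player $i$ has something to lose by deviating.

**Definition 2 (Depth).** A *weighting* $e$ sets $e_i(0)=0$ and $e_i(b)\in(0,1]\cup\{\infty\}$ for $b\ne0$. Let $e(a)=\sum_ie_i(a_i)$. Actions of weight $\infty$ are *banned*. The weighting is *admissible* if each player $i$ who has a banned action has a witness $w^i$ with $e(w^i)\le1$. The depth of $e$ and the depth of the game are
$$m(e)=\min\{e(a):a\text{ untied}\},\qquad m^*=\sup_{e\text{ admissible}}m(e),$$
where $\min\emptyset=\infty$.

The *unit weighting* gives every non-target action weight $1$. It is always admissible, and its depth is the least number of deviators in an untied profile. Hence $m^*\ge1$.

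### 4.1 Algorithm: Inspection Design

Algorithm 1 treats two kinds of profile. When nobody plays a banned action, deviators receive a small penalty that grows with $e(a)$. When exactly one player $i$ plays a banned action, the others are rewarded for moving to her witness $w^i$. The algorithm does not use $T$ or $K$, and it does not observe the play.

> **Algorithm 1: Inspection Design**
>
> **Input:** an admissible weighting $e$ with witnesses $w^i$; the rate $\alpha$; $\epsilon\in(0,\frac{1-\alpha}2]$; the round $t$.
>
> Let $\kappa=\frac1{2n}$ and $q_t=t^{-\epsilon}$. Let $\rho$ be the minimum of $\frac12$ and the numbers $u_i(w^i)$.
>
> Let $\lambda_j^t(0)=1$. For $b\ne0$, let $\lambda_j^t(b)=0$ if $b$ is banned and $\lambda_j^t(b)=\kappa q_t^{e_j(b)}$ otherwise.
>
> Let $\omega_t(a)=\min\{1,t^{\alpha+\epsilon-1+\epsilon e(a)}\}$ if $e(a)<\infty$, and $\omega_t(a)=1$ otherwise.
>
> **Output:** the game $g^t$ defined as follows.
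>
> 1. If $a$ contains no banned action, then
> $$g_j^t(a)=\big(1-\omega_t(0,a_{-j})\big)u_j(0,a_{-j})+\tfrac12\omega_t(0,a_{-j})-\tfrac12q_t\omega_t(a)\mathbf 1[a_j\ne0].$$
> 2. If $a_j$ is banned, then $g_j^t(a)=0$.
> 3. If exactly one player $i$ plays a banned action, $j\ne i$, and $a_j=w_j^i$, then
> $$g_j^t(a)=\tfrac12+\kappa^{\mathbf 1[a_j\ne0]}\psi_t(a),\qquad \psi_t(a)=\rho\prod_{l\in S(w^i):\,a_l\ne w_l^i}\kappa\lambda_l^t(w_l^i).$$
> 4. In all other cases, $g_j^t(a)=\frac12$.

In place of dominance, the analysis uses a weighted sum of all the players' one-round regrets:
$$F^t(a)=\sum_{j=1}^MF_j^t(a),\qquad F_j^t(a)=\sum_{b\in\mathcal A_j}\lambda_j^t(b)\big(g_j^t(b,a_{-j})-g_j^t(a)\big).$$
Let $h=\max_i|S(w^i)|$, with $h=0$ if nothing is banned, and let $\sigma=\rho\kappa^{2h}/2\le1/4$.

**Lemma 2.** The game $g^t$ has the following properties.

1. All of its entries lie in $[0,1]$.
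2. If $a$ is tied, then $c_{g^t}(a)\le M\omega_t(a)$.
3. If $a\ne a^\dagger$, then $F^t(a)\ge\sigma q_t\omega_t(a)$. Moreover, $F^t(a^\dagger)\ge-\frac14t^{\alpha-1}$.

Appendix A contains the proof. The lemma leads to our main result.

**Theorem 3.** Let $e$ be admissible, and let $\underline e$ be the minimum of $1$ and the weights of the non-target actions. Under Assumption 1, Algorithm 1 achieves
$$\mathbf E[D^T]\le B\,T^{1-\underline e\epsilon},\qquad \mathbf E[C^T]\le2MB\big(T^{\alpha+\epsilon}+T^{1-m(e)\epsilon}\big),$$
where $B=((M+1)K+1/\alpha)/\sigma$. The last term is absent when $m(e)=\infty$.

*Remark.* The unit weighting has $\underline e=1$, $m(e)\ge1$ and $B=O(M)$. It therefore matches the number of target plays of the boundary design in [1], and its cost bound is never of larger order. Whenever $m^*>1$, Theorem 3 gives a cost exponent strictly below $(1+\alpha)/2$.

*Proof.* Fix $j$ and $b$, and let
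$$Z^t=\mathbf E\sum_{\tau\le t}\big(g_j^\tau(b,a^\tau_{-j})-g_j^\tau(a^\tau)\big)\le KT^\alpha .$$
The sequence $\lambda^t=\lambda_j^t(b)$ is nonnegative and nonincreasing. Summation by parts gives
$$\sum_{t=1}^T\lambda^t(Z^t-Z^{t-1})=\sum_{t<T}(\lambda^t-\lambda^{t+1})Z^t+\lambda^TZ^T\le\lambda^1KT^\alpha .$$
Since $\sum_{j,b}\lambda_j^1(b)\le M+1$, we get $\mathbf E\sum_tF^t(a^t)\le(M+1)KT^\alpha$.

We have $q_t\omega_t(a^\dagger)=t^{\alpha-1}$. Property 3 of Lemma 2 therefore gives $\sigma q_t\omega_t(a)\le F^t(a)+t^{\alpha-1}$ for every $a$. As $\sum_{t\le T}t^{\alpha-1}\le T^\alpha/\alpha$,
$$\mathbf E\sum_{t=1}^Tq_t\omega_t(a^t)\le BT^\alpha. \tag{1}$$

If $e(a)\ge z$ and $t\le T$, then
$$q_t\omega_t(a)\ge t^{-\max\{\epsilon,\,1-\alpha-\epsilon z\}}\ge T^{-\max\{\epsilon,\,1-\alpha-\epsilon z\}}.$$
So for every $z\in(0,\infty]$, inequality (1) implies
$$\mathbf E\sum_{t=1}^T\mathbf 1[e(a^t)\ge z]\le B\max\{T^{\alpha+\epsilon},T^{1-\epsilon z}\}. \tag{2}$$
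Taking $z=\underline e$ bounds $\mathbf E[D^T]$, because $\alpha+\epsilon\le1-\epsilon\le1-\underline e\epsilon$.

We split the cost according to whether $a^t$ is tied. By property 2, inequality (1) and $q_t\ge T^{-\epsilon}$, the tied rounds cost at most $MBT^{\alpha+\epsilon}$ in expectation. Each untied round costs at most $M$, and (2) with $z=m(e)$ bounds the expected number of such rounds. Adding the two parts proves the theorem. ∎

**Corollary 4.** Let $k$ be a real number with $1\le k\le m(e)$. With $\epsilon=\frac{1-\alpha}{k+1}$, Algorithm 1 achieves
$$\mathbf E[D^T]=o(T),\qquad \mathbf E[C^T]=O\big(T^{\alpha+\frac{1-\alpha}{k+1}}\big).$$
Against EXP3.P, depths $1$, $2$ and $3$ give costs $O(T^{3/4})$, $O(T^{2/3})$ and $O(T^{5/8})$. Infinite depth gives $O(T^{1/2+\epsilon})$ for every $\epsilon>0$.

### 4.2 Discrete Design

The designer may have to keep all losses in $\mathcal L$. Rounding every entry randomly to $L$ or $U$, as in [1], has constant cost at an interior loss value. We instead keep the original value as often as possible. Round each entry $g=g_j^t(a)$, whose original value is $v=u_j(a)$, independently:

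- If $g>v$, output $1$ with probability $\frac{g-v}{1-v}$.
- If $g<v$, output $0$ with probability $\frac{v-g}{v}$.
- Otherwise, and with the remaining probability, output $v$.

**Corollary 5.** The rounded design uses only losses in $\mathcal L$ and satisfies the bounds of Theorem 3.

*Proof.* The output $\hat g$ has $\mathbf E[\hat g]=g$ and $\mathbf E|\hat g-v|=|g-v|$. The rounding in round $t$ is independent of $a^t$. So $Z^t$ and the expected cost are the same whether they are computed with $\hat g^t$ or with $g^t$. The proof of Theorem 3 uses the players' guarantee only through $Z^t\le KT^\alpha$. ∎

### 4.3 Minimax Design

We next find the best exponent that any schedule can achieve. Let $P_\theta(g)$ be the set of distributions $\mu$ on $\mathcal A$ satisfying
$$\mathbf E_{a\sim\mu}[g_i(b,a_{-i})-g_i(a)]\le\theta\qquad\text{for all }i,b.$$
The set $P_0(g)$ consists of the coarse correlated equilibria of $g$ and is nonempty.

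If $P_0(u)$ contains only the point mass on $a^\dagger$, then by compactness $\mathbf E[D^T]=o(T)$ holds with no redesign. **We exclude this case from now on.**

> **Algorithm 2: Minimax Design**
>
> **Input:** $\theta>0$ and a tolerance $d>0$.
>
> Call $g$ *feasible* if $\mu(a\ne a^\dagger)\le d$ for all $\mu\in P_\theta(g)$. Let
> $$\Phi(\theta,d)=\inf_{g\text{ feasible}}\ \max_{\mu\in P_\theta(g)}\mathbf E_\mu[c_g].$$
> **Output:** a feasible game with objective at most $2\Phi(\theta,d)$, to be used in every round.

**Lemma 6.** There are $d_0>0$ and a rational number $r\le2$ with the following properties.

1. For each fixed $d\in(0,d_0]$, we have $\Phi(\theta,d)=\Theta(\theta^r)$ as $\theta\to0$.
2. If $a^\dagger$ is not a Nash equilibrium of $u$, then $r\le1$.

The next lemma shows that bandit players with private randomness can realize the worst case in this program. It adapts the script-and-fallback construction of Monnot and Piliouras [11] to bandit feedback and changing games.

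**Lemma 7.** Let $\alpha\in[\frac12,1)$ and $\theta=T^{\alpha-1}\le\frac1{2M}$. Fix a schedule, distributions $\mu_t\in P_\theta(g^t)$, and functions $f_t:\mathcal A\to[0,\infty)$. There are bandit algorithms for the players with the following properties.

1. Each has expected regret at most $K_0T^\alpha$ against every adaptive adversary, where $K_0$ depends only on $n$.
2. When they play the schedule, $\mathbf E\sum_tf_t(a^t)\ge\frac12\sum_t\mathbf E_{\mu_t}[f_t]$.

Both lemmas are proved in Appendix A.

**Theorem 8.** Let $\alpha\in[\frac12,1)$, and let $r$ be as in Lemma 6.

1. For any sequence $\xi_T\to\infty$, Algorithm 2 with $\theta=T^{\alpha-1}$ and a suitable $d=d_T$ achieves $\mathbf E[D^T]=o(T)$ and $\mathbf E[C^T]=O(\xi_TT^{1-(1-\alpha)r})$ under Assumption 1.
2. There is $\delta>0$ such that, for all large $T$ and every schedule, some bandit players with regret at most $K_0T^\alpha$ force
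$$\mathbf E[D^T]\ge\delta T\qquad\text{or}\qquad\mathbf E[C^T]\ge\delta T^{1-(1-\alpha)r}.$$
3. We have $r\ge\frac{m^*}{m^*+1}\ge\frac12$, where the fraction equals $1$ if $m^*=\infty$.

*Proof.* Let $\theta=T^{\alpha-1}$.

For part 1, Lemma 6 lets us choose $d_T\to0$ so slowly that $\Phi(\theta,d_T)\le\xi_T\theta^r$ for large $T$. Let $g$ be the output, and let $\mu$ be the expected empirical distribution of play. Then $\mu\in P_{K\theta}(g)$. For $\nu\in P_0(g)$, the mixture $\frac1K\mu+(1-\frac1K)\nu$ lies in $P_\theta(g)$. Hence $\mathbf E[D^T]\le Kd_TT$ and $\mathbf E[C^T]\le2K\xi_T\theta^rT$.

For part 2, consider a round $t$. By the definition of $\Phi$, some $\mu_t\in P_\theta(g^t)$ satisfies
$$\mu_t(a\ne a^\dagger)>d_0\qquad\text{or}\qquad \mathbf E_{\mu_t}[c_{g^t}]\ge\Phi(\theta,d_0).$$
One of these alternatives holds in at least $T/2$ rounds. Apply Lemma 7 with $f_t(a)=\mathbf 1[a\ne a^\dagger]$ in the first case and with $f_t=c_{g^t}$ in the second. This gives $\mathbf E[D^T]\ge d_0T/4$ or $\mathbf E[C^T]\ge T\Phi(\theta,d_0)/4=\Omega(T\theta^r)$.

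For part 3, note that Algorithm 1 is a schedule. Comparing Corollary 4 with part 2 gives $r\ge k/(k+1)$ whenever $1\le k\le m(e)$ for an admissible $e$. Take the supremum over $k$ and $e$. ∎

### 4.4 Optimality of the Inspection Design

Write $a'\preceq a$ if $a'_j\in\{0,a_j\}$ for all $j$. A witness $w$ is *clean* if every $a\preceq w$ is tied. Player $i$ is *saturated* if $u_i(a^\dagger)=0$. She is *tempted* if she is saturated and $u_i(b,a^\dagger_{-i})>0$ for some $b$.

**Definition 3 (Regular game).** The game is *regular* if both of the following hold.

- **(R1)** For each $i$ and $b\ne0$, consider the profiles $a$ with $a_i=b$ and $u_i(a)-u_i(0,a_{-i})\ne0$. This difference has the same sign at all the $\preceq$-minimal such profiles.
- **(R2)** Each saturated player is tempted or has no clean witness.

For example, (R1) holds if the target actions are weakly dominated by all other actions. Both conditions hold if no unilateral deviation from $a^\dagger$ is tied.

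**Theorem 9.**

1. If the game is regular and $m^*<\infty$, then $r=\frac{m^*}{m^*+1}$. The optimal cost exponent among schedules is thus $\alpha+\frac{1-\alpha}{m^*+1}$.
2. If $m^*=\infty$ and $a^\dagger$ is not a Nash equilibrium, then $r=1$.
3. In any two-player game, $r=\frac12$ if some tempted player has no clean witness. Otherwise $m^*\ge2$ and $r\ge\frac23$.

*Remark.* Part 3 decides for every two-player game whether the exponent of [1] is optimal among schedules. Whenever it is not, Algorithm 1 achieves cost $O(T^{(1+2\alpha)/3})$.

*Proof.* Part 2 follows from Lemma 6 and Theorem 8. For the other parts, suppose that $r>k/(k+1)$ for some real $k\ge1$. We use a cheap design to construct a weighting.

**Step 1: an equilibrium near the target.** Put $\theta=q^{k+1}$ and let $q\to0$. By Lemma 6, with $d\to0$ slowly, there are games $g$ such that every $\mu\in P_{n\theta}(g)$ has $\mu(a\ne a^\dagger)=o(1)$ and $\mathbf E_\mu[c_g]=o(q^k)$.

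Following Harsanyi [12], let each player $i$ maximize $g_i(y,x_{-i})+\theta\sum_b\log y(b)$ over mixed strategies $y$. The maximizer is unique, interior, and continuous in $x$, so Brouwer's theorem gives a fixed point $x$. The first-order conditions are
$$g_i(b,x_{-i})+\frac\theta{x_i(b)}=g_i(x)+A_i\theta\qquad\text{for all }i,b, \tag{3}$$
where the right side is found by averaging over $b\sim x_i$. So the product distribution $x$ lies in $P_{n\theta}(g)$. It follows that $x\to a^\dagger$ and that $\zeta:=\mathbf E_x[c_g]+n\theta=o(q^k)$.

By (3), $x_i(b)|g_i(b,x_{-i})-g_i(x)|\le n\theta$. Also $x_i(b)|u_i(b,x_{-i})-g_i(b,x_{-i})|\le\mathbf E_x[c_g]$. Hence
$$x_i(b)\,|u_i(b,x_{-i})-g_i(x)|\le\zeta .$$
For $b=0$ and small $q$, this gives $|u_i(0,x_{-i})-g_i(x)|\le2\zeta$. Writing $X(a)=\prod_{j\in S(a)}x_j(a_j)$, we conclude that
$$x_i(b)\,|u_i(b,x_{-i})-u_i(0,x_{-i})|\le3\zeta, \tag{4}$$
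$$\frac{q^{k+1}}{x_i(b)}\le u_i(0,x_{-i})+3\zeta\le\sum_{w\text{ witness for }i}X(w)+3\zeta. \tag{5}$$
The first inequality in (5) uses (3) and $g\ge0$.

**Step 2: tempted players.** If the unilateral deviation $(b,a^\dagger_{-i})$ is untied, then (4) gives $x_i(b)=o(q^k)$. A tempted player has such an action $b$. For this action, the left side of (5) divided by $q$ tends to infinity, while $\zeta=o(q)$. So for small $q$, every tempted player has a witness $w$ with $X(w)\ge q$.

**Step 3: proof of part 1.** The left side of (4) equals
$$\Big|\sum_{a:\,a_i=b}x(a)\big(u_i(a)-u_i(0,a_{-i})\big)\Big|,$$
where $x(a)=(1-o(1))X(a)$. Each nonzero term that is not minimal is negligible compared with a minimal term below it, because $x\to a^\dagger$. By (R1), the minimal terms do not cancel. Therefore
$$X(a)=o(q^k)\qquad\text{for every untied }a. \tag{6}$$

Fix a small $q$. For $b\ne0$, set $e_i(b)=\log x_i(b)/\log q$ if $x_i(b)\ge q$, and ban $b$ otherwise. Then $X(a)=q^{e(a)}$ whenever $e(a)<\infty$, so (6) gives $m(e)\ge k$. By (R2), the following three cases cover all players and show that $e$ is admissible.

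- A player who is not saturated has the witness $a^\dagger$, of weight $0$.
- A tempted player has a witness with $X(w)\ge q$. Every factor of $X(w)$ is then at least $q$, so $w$ contains no banned action and $e(w)\le1$.
- If a player has no clean witness, then (6) gives $X(w)=o(q^k)$ for all her witnesses. By (5), $x_i(b)\ge q$ for all $b$, so she has no banned action.

Thus $r>k/(k+1)$ implies $m^*\ge k$. Hence $r\le m^*/(m^*+1)$, and Theorem 8 gives equality.

**Step 4: proof of part 3.** Let $M=2$ and suppose $r>\frac12$. Apply Step 2 with $k=1$. Each tempted player has a witness $w$ with $X(w)\ge q$, and $w$ is a unilateral deviation of the other player. If $w$ were untied, we would have $X(w)=o(q)$. So $w$ is clean.

Conversely, suppose every tempted player has a clean witness. Give weight $1$ to each non-target action whose unilateral deviation is tied, and ban the rest. A player with a banned action is either unsaturated or tempted, so this weighting is admissible. Every untied profile has weight at least $2$. ∎

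### 4.5 Adaptive Designers

The lower bounds so far concern schedules, and the hard players depend on the schedule. For a class that contains the venture game, both restrictions can be removed.

**Theorem 10.** Suppose every player has actions $\{0,1\}$, and that $u_i(a)=0$ whenever $a_i=0$. Assume $u\not\equiv0$, and let $k$ be the least number of deviators in a profile with $u(a)\ne0$. Let $\alpha\in[\frac12,1)$ and $\theta=T^{\alpha-1}$. Let every player run EXP3.P with $\eta=\beta=\theta$ and $\gamma=4\theta$, which has regret $O(T^\alpha)$. Then every designer with $\mathbf E[D^T]\le T/4$ has
$$\mathbf E[C^T]=\Omega\big(T^{\alpha+\frac{1-\alpha}{k+1}}\big).$$
The designer may be randomized and may observe past play and the current policies. Algorithm 1 with the unit weighting attains this order.

*Proof.* The unit weighting has depth $k$, so Corollary 4 gives the upper bound. For the lower bound, take $T$ large enough that $\theta\le1/8$.

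Fix a player $i$. She keeps a score $z$, initially $0$, and plays action $1$ with probability
$$\pi=(1-4\theta)y+2\theta,\qquad y=\frac1{1+\exp(-z)} .$$
After receiving gain $v$, she adds to $z$ the increment
$$\Delta=\theta\left(\frac{v\mathbf 1[a_i=1]+\theta}\pi-\frac{v\mathbf 1[a_i=0]+\theta}{1-\pi}\right).$$
We have $|\Delta|\le1$, $y\le2\pi$ and $1-y\le2(1-\pi)$.

Let $\mathbf E_t$ denote expectation given the past and $g^t$. Write $G_i(b)=g_i^t(b,\pi_{-i})$ and $c_t=\mathbf E_t[c_{g^t}(a^t)]$. Then
$$\mathbf E_t[\Delta]=\theta\Big(G_i(1)-G_i(0)+\frac\theta\pi-\frac\theta{1-\pi}\Big),\qquad\mathbf E_t[\Delta^2]\le\frac{3\theta^2}{\pi(1-\pi)}.$$
Also $(1-\pi)G_i(0)\le c_t$, because the designer pays for every gain of action $0$.

As a function of $z$, $\log y$ has first derivative $1-y$ and second derivative $-y(1-y)$. The latter changes by a factor of at most $3$ over a unit distance. By Taylor's theorem, the expected increase of $\log y$ is at least
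$$(1-y)\mathbf E_t[\Delta]-18\theta^2\ \ge\ \theta\Big((1-y)\big(G_i(1)+\theta/\pi\big)-2c_t-20\theta\Big).$$
The total increase of $\log y$ is at most $\log2$, and $1/\theta\le\theta T=T^\alpha$. Summing over rounds gives
$$\mathbf E\sum_t(1-y_i)\big(G_i(1)+\theta/\pi_i\big)\le2\mathbf E[C^T]+21T^\alpha. \tag{7}$$

Call a round *near* if $\pi_i\le\frac12$ for all $i$. In a near round, $y_i\le\frac12$ for all $i$ as well. Any other round misses the target with probability above $\frac12$, so the expected number of near rounds is at least $T/2$.

Choose a profile $a^*$ with $k$ deviators and a player $j\in S(a^*)$ with $u_j(a^*)>0$. Put $\delta=2^{-M}u_j(a^*)$. In a near round, let $p=\min_{i\in S(a^*)}\pi_i$. Then
$$G_j(1)+c_t\ge\pi_jG_j(1)+c_t\ge\pi_ju_j(1,\pi_{-j})\ge\delta p^k,$$
and therefore
$$c_t+\sum_{i\in S(a^*)}\big(G_i(1)+\theta/\pi_i\big)\ge\delta p^k+\theta/p\ge\delta\theta^{k/(k+1)}.$$
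Summing over near rounds and using (7), we obtain
$$\tfrac12\delta T\theta^{k/(k+1)}\le(4k+1)\mathbf E[C^T]+42kT^\alpha .$$
The last term is of smaller order than the left side, which proves the lower bound. ∎

## 5 Examples

We evaluate the results on four kinds of game. All exponents in this section are for $\alpha=\frac12$.

### 5.1 The Venture Game

Here $u_i(a)=1$ if $a_i=1$ and $|S(a)|\ge k$, and $u_i(a)=0$ otherwise, for some $k\le M$. By Theorem 10, the optimal cost over all designers is $\Theta(T^{1/2+1/(2k+2)})$.

### 5.2 Two-Player Games

In the game below, the row player is tempted, and $(0,1)$ is a clean witness for her. Ban her deviation and give the column deviation weight $1$. The depth is infinite, so the cost is $O(T^{1/2+\epsilon})$.

| Profile | Original gains | Gains under Algorithm 1 |
|---|---|---|
| $(0,0)$ | $0,\ 1$ | $\frac12t^{\epsilon-1/2},\ \ 1-\frac12t^{\epsilon-1/2}$ |
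| $(0,1)$ | $1,\ 1$ | $1-\frac12t^{2\epsilon-1/2},\ \ 1-t^{\epsilon-1/2}$ |
| $(1,0)$ | $1,\ 0$ | $0,\ \ 1/2$ |
| $(1,1)$ | $1,\ 0$ | $0,\ \ 9/16$ |

The expensive profile $(1,0)$ gives the row player almost no regret. It is rare because each visit adds $1/16$ to the *column* player's regret against action $1$.

In rock-paper-scissors with target (Rock, Paper), the row player is tempted and no unilateral deviation is tied. By Theorem 9, the cost $T^{3/4}$ obtained in [1] is optimal among schedules.

### 5.3 Random Games with Discrete Losses

Fix $M\ge2$ and a finite set $\mathcal L$ with $|\mathcal L|\ge2$. Give each player $A$ actions, and draw all losses independently and uniformly from $\mathcal L$.

Fix a target. For $b=1,\dots,A-1$, let
$$v=(b,0,0,\dots),\qquad v'=(0,b,0,\dots),\qquad v''=(b,b,0,\dots).$$
Call $b$ *good* if these three profiles are tied, $u_1(v')>0$, and $u_i(v)>0$ for all $i\ne1$. This imposes four equalities and $M$ positivity conditions, which can be ordered so that each constrains a new entry. Given $u(a^\dagger)$, each $b$ is therefore good with probability at least $2^{-M}|\mathcal L|^{-4}$, independently of the others.

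If $b$ is good, give it weight $1$ for players $1$ and $2$, and ban all other non-target actions. The witnesses $v$ and $v'$ make this weighting admissible, and its depth is infinite.

A union bound shows that every target has a good $b$ with probability at least
$$1-A^M\exp\big(-(A-1)2^{-M}|\mathcal L|^{-4}\big),$$
which tends to $1$ as $A\to\infty$. In that event **every** target can be enforced in $T-O(T^{1-\epsilon})$ rounds at cost $O(T^{1/2+\epsilon})$, for any $\epsilon\in(0,\frac14]$. By Corollary 5, this needs only losses in $\mathcal L$. By Theorem 9, the exponent $1/2$ is optimal among schedules for every target that is not a Nash equilibrium.

### 5.4 Games with Any Rational Exponent

Fix integers $1\le k\le s$. Take $s$ monitors and $s$ clients, each group indexed modulo $s$, and give everyone two actions.

- A monitor gains $1$ if all monitors deviate, and $\frac12$ otherwise.
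- Client $i$ gains $1$ if she deviates or if monitors $i+1,\dots,i+k$ all deviate, and $0$ otherwise.

Deviating never lowers the deviator's gain, the monitors are not saturated, and the clients are tempted. So the game is regular.

Banning the clients' deviations and giving each monitor's deviation weight $1/k$ yields depth $s/k$. Conversely, an admissible weighting of depth above $1$ must ban every client's deviation. Each window of $k$ consecutive monitors then has total weight at most $1$. Summing over the $s$ windows shows that the untied profile in which exactly the monitors deviate has weight at most $s/k$.

Hence $m^*=s/k$, and by Theorem 9 the optimal cost exponent among schedules is
$$\frac12+\frac k{2(s+k)}.$$
Together with the first game of Section 5.2, this gives every rational number in $[\frac12,\frac34]$.

## 6 Conclusion and Future Work

The cost of redesign at the boundary depends on the game. The inspection design improves the exponent of [1] whenever the depth exceeds $1$. In almost all large discrete games, it comes arbitrarily close to the interior exponent $\alpha$.

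Three questions remain. For some irregular games, Theorem 8 identifies the optimal exponent only through the minimax program, and we have no combinatorial formula. Outside the class of Theorem 10, we do not know whether adaptive or randomized designers can beat schedules. Finally, our design does not preserve the zero-sum property, and the optimal cost under that constraint is open.

## Appendix A: Additional Proofs

### Proof of Lemma 2

We drop the index $t$. If $a$ contains no banned action, the definition of $\omega$ gives
$$q\,\omega(a)\le q^{e_j(a_j)}\omega(a)\le\omega(0,a_{-j})\le\omega(a). \tag{8}$$

**Property 1.** In case 1 of the algorithm, the first two terms sum to a number in $[\frac12\omega(0,a_{-j}),1]$. By (8), the subtracted term is at most $\frac12\omega(0,a_{-j})$. In case 3, we have $0\le\psi\le\rho\le\frac12$. Cases 2 and 4 are immediate.

**Property 2.** If $a$ contains a banned action, then $\omega(a)=1$ and there is nothing to prove. Otherwise $u_j(a)=u_j(0,a_{-j})$ gives
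$$|g_j(a)-u_j(a)|\le\tfrac12\omega(0,a_{-j})+\tfrac12q\omega(a)\le\omega(a).$$

**Property 3.** Only unbanned actions $b$ contribute to $F_j$. We distinguish three cases.

*No player plays a banned action.* Put $\phi(a)=\frac12q\omega(a)$. For unbanned $b$,
$$g_j(b,a_{-j})-g_j(a)=\mathbf 1[a_j\ne0]\phi(a)-\mathbf 1[b\ne0]\phi(b,a_{-j}).$$
For unbanned $b\ne0$, (8) gives $\lambda_j(b)\phi(b,a_{-j})\le\kappa\phi(0,a_{-j})\le\kappa\phi(a)$. Since $\lambda_j(0)=1$,
$$F_j(a)\ge\big(\mathbf 1[a_j\ne0]-\kappa A_j\big)\phi(a).$$
Summing over $j$ yields $F(a)\ge(|S(a)|-\frac12)\phi(a)$. The right side is at least $\frac14q\omega(a)$ if $a\ne a^\dagger$, and it equals $-\frac14t^{\alpha-1}$ at $a^\dagger$.

*At least two players play banned actions.* Each such player $i$ has $g_i(a)=0$, so $F_i(a)\ge g_i(0,a_{-i})\ge\frac12$. Every other player $j$ gains $\frac12$ from each unbanned action, so $F_j(a)=0$. Hence $F(a)\ge1$.

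*Exactly one player $i$ plays a banned action.* Let $w=w^i$. It contains no banned action, since $e(w)\le1$. The players contribute as follows.

- If $j\ne i$ and $a_j\ne w_j$, then only $b=w_j$ contributes, and
$$F_j(a)=\lambda_j(w_j)\,\kappa^{\mathbf 1[w_j\ne0]}\,\psi(w_j,a_{-j})=\psi(a).$$
- If $j\ne i$ and $a_j=w_j$, then, using $\lambda_j(b)\le\kappa$ for $b\ne0$,
$$F_j(a)=-\kappa^{\mathbf 1[w_j\ne0]}\,\psi(a)\sum_{b\ne w_j}\lambda_j(b)\ge-\kappa A_j\psi(a).$$
- Player $i$ has $F_i(a)\ge g_i(0,a_{-i})\ge0$. If $a_{-i}=w_{-i}$, then
$$F_i(a)\ge g_i(w)\ge\min\{u_i(w),\tfrac12\}\ge\rho=\psi(a).$$

So some player contributes at least $\psi(a)$, and the negative contributions total at least $-\kappa n\psi(a)=-\frac12\psi(a)$. Since $\omega(a)=1$,
$$F(a)\ge\tfrac12\psi(a)\ge\tfrac12\rho\kappa^{2h}q^{e(w)}\ge\sigma q\,\omega(a).\qquad∎$$

### Proof of Lemma 6

We use three standard facts [13]. Their use for asymptotics in games goes back to Bewley and Kohlberg [14].

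- A set defined by a first-order formula over the ordered field of real numbers is semialgebraic.
- The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- A positive semialgebraic function of $\theta$ is asymptotic, as $\theta\to0^+$, to a positive constant times a rational power of $\theta$.

By our standing assumption, some $\nu\in P_0(u)$ has $\nu(a\ne a^\dagger)=d_1>0$. We work on the domain $0<d<d_1$, $0<\theta<d/M$. There the game $g_i(a)=\mathbf 1[a_i=0]$ is feasible, so $\Phi$ is finite.

For any $g$, mix an element of $P_0(g)$ with the uniform distribution, giving the latter weight $\theta$. The mixture lies in $P_\theta(g)$, so
$$\max_{\mu\in P_\theta(g)}\mathbf E_\mu[c_g]\ge\theta\,\|g-u\|_\infty/|\mathcal A|. \tag{9}$$
If $g$ is feasible, then $\nu\notin P_\theta(g)$, which forces $\|g-u\|_\infty>\theta/2$. Hence $\Phi\ge\theta^2/(2|\mathcal A|)$.

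**Property 1.** The function $\Phi$ is semialgebraic. So for each $d$ there is a rational $r(d)\le2$ such that $\Phi(\theta,d)$ is asymptotic to a positive multiple of $\theta^{r(d)}$.

Let $Q(\theta,d,y)$ be a nonzero polynomial that vanishes on the graph of $\Phi$. For all but finitely many $d$, the polynomial $Q(\cdot,d,\cdot)$ is nonzero. For such $d$, two distinct monomials $\theta^iy^j$ must have the same order along $y=\Phi(\theta,d)$. Thus $r(d)$ is a ratio of integers of absolute value at most $\deg Q$.

It follows that $r(d)$ takes finitely many values. It is also monotone, because $\Phi$ is nonincreasing in $d$. So it is constant on some interval $(0,d_0]$.

**Property 2.** Suppose $u_i(b,a^\dagger_{-i})-u_i(a^\dagger)=\Delta>0$, and take $d\le\min\{d_0,\Delta/4\}$. For feasible $g$, any element of $P_0(g)$ puts mass at least $1-d$ on $a^\dagger$. Therefore
$$g_i(b,a^\dagger_{-i})-g_i(a^\dagger)\le\frac d{1-d}\le\frac\Delta3 .$$
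This forces $\|g-u\|_\infty\ge\Delta/3$. By (9), $\Phi=\Omega(\theta)$, so $r\le1$. ∎

### Proof of Lemma 7

**The script.** Split the rounds into consecutive blocks of length $\lceil\sqrt T\rceil$, the last possibly shorter. For a block $I$, maximize $\sum_{t\in I}\mathbf E_{\nu_t}[f_t]$ over distributions $(\nu_t)_{t\in I}$, subject to the $n$ constraints
$$\sum_{t\in I}\mathbf E_{\nu_t}[g_i^t(b,a_{-i})-g_i^t(a)]\le\theta|I|\qquad\text{for all }i,b.$$
The choice $\nu_t=\mu_t$ is feasible. An optimal vertex has at most $|I|+n$ nonzero coordinates, so at most $n$ of its distributions are not point masses.

Let $s^t$ maximize $f_t$ on the support of $\nu_t$. Replacing each $\nu_t$ by $s^t$ does not lower the objective, and it raises the left side of each constraint by at most $2n$. Hence
$$\sum_tf_t(s^t)\ge\sum_t\mathbf E_{\mu_t}[f_t]. \tag{10}$$
On every prefix of the script $s^1,\dots,s^T$, each player's regret is at most
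$$\theta T+2n\sqrt T+\lceil\sqrt T\rceil\le(2n+3)T^\alpha .$$

**The algorithms.** In round $t$, player $i$ *audits* with probability $\theta$ by playing a uniformly random action. Otherwise she plays $s_i^t$.

She is *surprised* if her observed gain differs from $g_i^t(a_i^t,s^t_{-i})$. A surprise adds $1/\theta$ to her counter in an audit round, and $1$ in any other round. Once the counter exceeds $H=8M^2T^\alpha$, she switches permanently to a fresh copy of EXP3.P.

**Property 1.** Let an adaptive adversary choose gain vectors $v^t\in[0,1]^{A_i}$. Call a round before the switch *wrong* if $v^t\ne g_i^t(\cdot,s^t_{-i})$.

In a wrong round, the conditional expected increase of the counter is at least $(\theta/A_i)(1/\theta)=1/A_i$. The counter never exceeds $H+1/\theta$, and $1/\theta\le T^\alpha$. So the expected number of wrong rounds is at most $A_i(8M^2+1)T^\alpha$. The expected number of audits is at most $T^\alpha$.

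Before the switch, the regret exceeds that of the script by at most $2$ for each wrong round or audit. After the switch, the expected regret is $O(\sqrt T)$. The total is at most $K_0T^\alpha$, with $K_0$ depending only on $n$.

**Property 2.** Consider the schedule played with switching disabled. This process agrees with the real one until the first switch.

A player can be surprised only if another player audits. That event has probability at most $M\theta$ and is independent of her own audit. Her counter therefore grows by at most $2M\theta$ per round in expectation. By Markov's inequality, some counter exceeds $H$ with probability at most $2M^2T^\alpha/H=\frac14$.

In the real process, it follows that
$$\Pr[a^t=s^t]\ge1-\tfrac14-M\theta$$
for every $t$. To reach $\frac12$ throughout the stated range of $\theta$, we bound the two events more carefully. The audits in round $t$ are independent of the past, so
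$$\Pr[a^t=s^t]\ge\Pr[\text{no switch before round }t]\,(1-\theta)^M\ge\tfrac34(1-M\theta).$$
This is at least $\frac12$ whenever $\theta\le\frac1{3M}$. In the remaining range $\frac1{3M}<\theta\le\frac1{2M}$, we have $T<3MT^\alpha$. There the players may simply follow the script in every round, and property 1 holds with $K_0\ge3M$.

In both ranges, $\Pr[a^t=s^t]\ge\frac12$. Since $f_t\ge0$, property 2 follows from (10). ∎
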